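# On the approximability of minimum height decision trees for tests that change the object

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a machine with $n$ states, the state identification problem asks for a decision tree of minimum height $\mathrm{OPT}$ that determines the initial state, using tests that may change the state. We determine, as a power of $\mathrm{OPT}$, the height attainable in polynomial time when the tests are reversible, that is, when no test merges two states on which it has the same outcome. For every fixed $\varepsilon>0$, we construct a tree of height $O((\mathrm{OPT}\log n)^{2+\varepsilon})$. Height $\mathrm{OPT}^{2-\varepsilon}(\log n)^{O(1)}$ cannot be guaranteed unless $\mathrm P=\mathrm{NP}$, even with two tests and two outcomes. If one irreversible test is allowed, it is NP-hard to distinguish $\mathrm{OPT}\le n^{\varepsilon}$ from $\mathrm{OPT}\ge n^{1-\varepsilon}$.

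*Keywords:* Approximation algorithms; Computational complexity; Decision trees; Adaptive distinguishing sequences

## 1. Introduction

Let $Q$ be a set of $n\ge2$ states and let $A$ be a set of $m$ tests. Applied in state $x$, a test $a$ reports an outcome $\mathrm{out}(x,a)$ and moves the machine to a state $xa$. Both tables are given, but the initial state is unknown. A *decision tree* has a test at each internal node and distinct outcomes on the edges leaving that node. Each initial state must trace a path from the root to a leaf, and different initial states must reach different leaves. Such a tree is also called an *adaptive distinguishing sequence*. We consider only machines that have a decision tree, and write $\mathrm{OPT}$ for its minimum height.

For example, place four states on a cycle and label them $0,0,1,1$. Let the only test report the current label and advance one position. Two applications give $00$, $01$, $11$ or $10$, according to the initial state, so $\mathrm{OPT}=2$.

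A test $a$ is *reversible* if $x$ is determined by the pair $(xa,\mathrm{out}(x,a))$. A machine is reversible if all its tests are. This class contains the machines whose tests permute the states. In particular, it contains the classical decision tree problem, in which $xa=x$ always.

The classical problem is well understood. The greedy rule is an $O(\log n)$-approximation [2], and Laber and Nogueira [11] showed that this order is optimal unless $\mathrm P=\mathrm{NP}$; see [4] for the leading constant. Much less is known when tests change the state, although the problem goes back to Moore [13] and is used in conformance testing [12] and automata learning [7]. Lee and Yannakakis [12] construct a tree of height at most $n(n-1)/2$ in polynomial time. Türker and Yenigün [14] transferred the logarithmic hardness of the classical problem to this setting. For reversible machines, repeatedly applying a shortest word that separates two remaining states gives height at most $(n-1)\mathrm{OPT}$. To our knowledge, no guarantee polynomial in $\mathrm{OPT}$ and $\log n$ was known for these machines, and no superlogarithmic hardness was known even for general machines.

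Here we show that the right exponent for reversible machines is two. For every fixed $\varepsilon>0$, a deterministic polynomial time algorithm attains height $O((\mathrm{OPT}\log n)^{2+\varepsilon})$ (Theorem 1). No exponent below two is attainable unless $\mathrm P=\mathrm{NP}$ (Theorem 2). Reversibility is essential: with one irreversible test, even height $\mathrm{OPT}^{O(1)}n^{1-\varepsilon}$ cannot be guaranteed unless $\mathrm P=\mathrm{NP}$ (Theorem 3). The first two results match in the exponent of $\mathrm{OPT}$. We do not determine the best approximation ratio as a function of $n$ alone.

Our algorithm explores all test words, but replaces the exponentially many sets of states that arise by polynomially many mixtures of them. Every error caused by mixing creates entropy, and reversible tests leave room for only $O(\log n)$ of it. The main difficulty is that a test may split a mixture without splitting any of its components. Lemma 1 provides mixtures for which this cannot happen.

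Several ideas have precedents. Lemma 1 is in the spirit of correlation rounding [3] and of Eldan's measure decompositions [6]. The link between slow entropy growth and near invariance is familiar from random walks on groups [10]. Theorem 2 uses the small-bias construction of [1] and the Rademacher–Menshov argument. Hardness within $n^{1-\varepsilon}$ is known for the related problem of shortest reset words [9], where merging states is the goal rather than the obstacle.

## 2. A mixing lemma

Let $\Omega=Q\cup\{\bot\}$, where $\bot$ is a new symbol. For a distribution $\mu$ on $\Omega$ and a function $g:\Omega\to\mathbb R$, let $\mu(g)$ and $\mathrm{Var}_\mu(g)$ be the mean and the variance of $g$, and let $\|g\|^2=\sum_x g(x)^2$. We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, both with natural logarithms, and $\mathrm{TV}$ for total variation distance. Pinsker's inequality states that $\mathrm{TV}^2\le \mathrm{KL}/2$ [5].

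Given distributions $\nu_1,\ldots,\nu_N$ on $\Omega$ and a probability vector $p$, put

$$\nu_p=\sum_j p_j\nu_j,\qquad I(p)=H(\nu_p)-\sum_jp_jH(\nu_j)=\sum_jp_j\mathrm{KL}(\nu_j\|\nu_p).$$

Observe that $0\le I(p)\le\ln(n+1)$.

**Lemma 1.** *Let $\nu_1,\ldots,\nu_N$ be rational distributions on $\Omega$, let $G\ge1$ be an integer, and let $\tau,\zeta\in(0,1)$ be rational. Put*

$$K=(n+1)^8\left(1+\frac{\ln(n+1)}{\tau}\right)^{4G}.$$

*In time polynomial in the input size, $G$, $1/\tau$ and $1/\zeta$, one can compute a probability vector $p$ and an integer multiple $d$ of $\tau$ such that:*

(a) *$I(p)+\tau\le d\le I(p)+3\tau$;*

(b) *with $\rho=\min\{1/2,d/G\}$, every $g:\Omega\to\mathbb R$ satisfies*

$$\sum_jp_j\mathrm{Var}_{\nu_j}(g)\ge(1-\rho)\mathrm{Var}_{\nu_p}(g)-\zeta\|g\|^2;$$

(c) *at least $N/(4K^2)$ indices $j$ satisfy $\mathrm{TV}(\nu_j,\nu_p)^2\le d$.*

**Proof.** We start with the uniform vector $p$ and increase the potential

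$$\Phi(p)=H(p)-8I(p)-4G\ln(I(p)+\tau).$$

For the current $p$, we obtain a value $d$ satisfying (a) by computing $I(p)$ within $\tau/2$. Condition (b) says that a rational quadratic form is positive semidefinite. Symmetric Gaussian elimination either confirms this, in which case we stop, or gives a violating function $g$.

In the second case, scale $g$ so that $\max_x|g(x)|=1/2$, and set

$$\phi_j=\nu_j(g)-\nu_p(g),\qquad V=\sum_jp_j\phi_j^2.$$

Since $\mathrm{Var}_{\nu_p}(g)=\sum_jp_j\mathrm{Var}_{\nu_j}(g)+V$, the violation implies

$$V>\rho\,\mathrm{Var}_{\nu_p}(g)+\zeta/4. \tag{1}$$

We have $|\phi_j|\le1$ and $\sum_jp_j\phi_j=0$. Hence $p_j^\pm=p_j(1\pm\phi_j)$ defines two probability vectors whose average is $p$. We show that one of them has a larger potential than $p$.

On $[-1,1]$, the function

$$f(z)=\frac{(1+z)\ln(1+z)+(1-z)\ln(1-z)}2=\sum_{i\ge1}\frac{z^{2i}}{2i(2i-1)}$$

lies between $z^2/2$ and $z^2$. Therefore

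$$\frac{H(p^+)+H(p^-)}2=H(p)-\sum_jp_jf(\phi_j)\ge H(p)-V. \tag{2}$$

On the support of $\nu_p$, define $\psi(x)=\sum_jp_j\phi_j\nu_j(x)/\nu_p(x)$. Then $|\psi|\le1$ and $\nu_{p^\pm}(x)=\nu_p(x)(1\pm\psi(x))$. Moreover, $\nu_p(\psi)=0$ and $\nu_p(\psi g)=V$. The Cauchy–Schwarz inequality and (1) give

$$\nu_p(\psi^2)\ge V^2/\mathrm{Var}_{\nu_p}(g)\ge\rho V.$$

It follows that

$$\Delta:=I(p)-\frac{I(p^+)+I(p^-)}2=\nu_p(f(\psi))\ge\frac{\rho V}2. \tag{3}$$

By (2), (3), the concavity of the logarithm and the inequality $I(p)+\tau\le d$,

$$\frac{\Phi(p^+)+\Phi(p^-)}2-\Phi(p)\ge-V+\left(8+\frac{4G}{d}\right)\Delta\ge V>\frac\zeta4.$$

Here we used $(8+4G/d)\rho\ge4$.

To control the size of the numbers, round $p^+$ and $p^-$ to probability vectors with $O(\log(NnG/(\tau\zeta)))$ binary digits per entry. By the continuity bound for entropy [5], this precision suffices to change $\Phi$ by at most $\zeta/32$. Evaluate both potentials within $\zeta/32$ and keep the vector with the larger estimate. Then $\Phi$ increases by at least $\zeta/8$. Since the values of $\Phi$ lie in an interval of length $\ln N+\ln K$, we stop after $O((\ln N+\ln K)/\zeta)$ iterations, with (a) and (b) satisfied.

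It remains to prove (c). The final potential is at least the initial one, so $H(p)\ge\ln N-\ln K$. Let $J=\{j:\mathrm{KL}(\nu_j\|\nu_p)\le2I(p)\}$. By Markov's inequality, $p(J)\ge1/2$. Hence

$$H(p)\le\ln2+p(J)\ln|J|+(1-p(J))\ln N\le\ln 2+\ln N-\tfrac12\ln\frac N{|J|}.$$

Thus $|J|\ge N/(4K^2)$. By Pinsker's inequality, $\mathrm{TV}(\nu_j,\nu_p)^2\le I(p)\le d$ for every $j\in J$. $\square$

## 3. The algorithm

Throughout this section the machine is reversible. Fix a rational $\varepsilon\in(0,1]$ and a positive integer $k\le n^2$, which serves as a guess for $\mathrm{OPT}$. Set

$$\tau=\frac1{128k^2},\qquad \Lambda=\left\lceil\log_2\left(n+\frac n\tau\right)\right\rceil,\qquad T=64k^2\Lambda,$$

$$P=(k\Lambda)^\varepsilon,\qquad G=\left\lceil\frac{6\Lambda}{\varepsilon\lfloor\log_2(k\Lambda)\rfloor}\right\rceil,\qquad \zeta=\frac1{16Tnk\Lambda}.$$

Then $\Lambda=O(\log n)$ and $2^{6\Lambda/G}\le P$. The number $K$ of Lemma 1 satisfies

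$$\ln K=O(\log n+G\log(k\Lambda))=O(\varepsilon^{-1}\log n). \tag{4}$$

For a test $a$ and an outcome $o$, let $Q_{a,o}=\{x\in Q:\mathrm{out}(x,a)=o\}$. Let $F_{a,o}:\Omega\to\Omega$ send each $x\in Q_{a,o}$ to $xa$, and every other element to $\bot$. By reversibility, $F_{a,o}$ is injective on $Q_{a,o}$. We write $F\mu$ for the image of a distribution $\mu$ under a map $F$. Finally, define

$$H^*(\mu)=H(\mu)+\mu(\bot)\ln(n/\tau).$$

**Fact 1.** *Every distribution $\mu$ satisfies $0\le H^*(\mu)\le\Lambda$ and $H^*(F_{a,o}\mu)\ge H^*(\mu)-\tau$.*

**Proof.** Both terms of $H^*$ are nonnegative, and Jensen's inequality gives $H^*(\mu)\le\ln(n+n/\tau)$. Under $F_{a,o}$, the states of $Q_{a,o}$ keep their contributions to the entropy. The mass of the other states is added to $\bot$, and the derivative of $-z\ln z$ is at least $-1$ on $(0,1]$. Hence

$$H^*(F_{a,o}\mu)-H^*(\mu)\ge\sum_{x\in Q\setminus Q_{a,o}}\mu(x)\left(\ln\frac{n\mu(x)}\tau-1\right).$$

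Each term is minimized at $\mu(x)=\tau/n$, where it equals $-\tau/n$. $\square$

Given a set $S\subseteq Q$ with $|S|\ge2$, the following procedure searches for a word that splits $S$. It builds lists $\mathcal L_0,\mathcal L_1,\ldots$ of pairs $(\mu,b)$. Here $\mu$ is a distribution on $\Omega$, and $b$ records the amount of mixing performed so far.

*Step 1:* Set $t=0$. Let $\mathcal L_0$ consist of $(\mu_S,0)$, where $\mu_S$ is uniform on $S$.

*Step 2:* If there are a pair $(\mu,b)\in\mathcal L_t$ and a test $a$ such that $\mu(Q_{a,o})<3/4$ for every outcome $o$, stop with success.

*Step 3:* For every $(\mu,b)\in\mathcal L_t$ and every test $a$, form the *successor* $(F_{a,o}\mu,b)$, where $o$ is the unique outcome with $\mu(Q_{a,o})\ge3/4$.

*Step 4:* Group the successors by their value of $b$. While a group is nonempty, apply Lemma 1 to its remaining distributions $\nu_1,\ldots,\nu_N$. Add $(\nu_p,b+d)$ to $\mathcal L_{t+1}$, storing $p$ with it. Remove from the group every $(\nu_j,b)$ with $\mathrm{TV}(\nu_j,\nu_p)^2\le d$; we say that the new pair *represents* these successors.

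*Step 5:* Increase $t$ by one. If $t=T$, stop with failure. Otherwise, return to Step 2.

**Lemma 2.** *Every pair $(\mu,b)$ in every list satisfies $\mu(Q)\ge3/4$, $\max_{x\in Q}\mu(x)\le1/2$ and $b\le3\Lambda$. The procedure runs in time $(mn^{1/\varepsilon})^{O(1)}$.*

**Proof.** The first two properties hold for $\mu_S$. Step 3 preserves them, by the choice of $o$ and by reversibility. Taking mixtures preserves them as well.

We claim that $H^*(\mu)\ge b-4\tau t$ for $(\mu,b)\in\mathcal L_t$. This holds for $t=0$. By Fact 1, Step 3 decreases $H^*$ by at most $\tau$. In Step 4, all members of a group have the same $b$, and

$$H^*(\nu_p)=\sum_jp_jH^*(\nu_j)+I(p)\ge\sum_jp_jH^*(\nu_j)+d-3\tau.$$

The claim follows by induction. Thus $b\le\Lambda+4\tau T=3\Lambda$.

As $b$ is a multiple of $\tau$, there are at most $3\Lambda/\tau+1$ groups at each level. By Lemma 1(c), a group of size $N$ produces at most $4K^2\ln N+1$ pairs. With $X=4K^2(3\Lambda/\tau+1)$, we obtain

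$$|\mathcal L_{t+1}|\le X\bigl(1+\ln(m|\mathcal L_t|)\bigr)\le2X\sqrt{m|\mathcal L_t|}.$$

Hence $|\mathcal L_t|\le4X^2m$ for all $t$, and this is $mn^{O(1/\varepsilon)}$ by (4). Each vector $p$ is either uniform or dyadic of the precision used in Lemma 1. The vectors therefore have a common denominator with polynomially many bits, and so do the distributions at all $T$ levels. $\square$

**Lemma 3.** *If $k\ge\mathrm{OPT}$, the procedure succeeds.*

**Proof.** Suppose that it fails, so that $\mathcal L_0,\ldots,\mathcal L_T$ are all constructed. Take any $(\mu_0,b)\in\mathcal L_t$ with $t+k\le T$. We show that $\mathcal L_{t+k}$ contains a pair whose second entry is at least $b+1/(16k)$.

Start at the root of an optimal tree. For $i=1,\ldots,k$, let $a_i$ be the test at the current node, and let $o_i$ be the outcome chosen in Step 3 for $\mu_{i-1}$ and $a_i$. Put $F_i=F_{a_i,o_i}$. Let $(\mu_i,b+d_1+\cdots+d_i)$ be the pair that represents this successor, and follow the edge labelled $o_i$. If we reach a leaf, or the required edge is absent, choose the remaining tests arbitrarily. By Step 4,

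$$\mathrm{TV}(F_i\mu_{i-1},\mu_i)\le\sqrt{d_i}.$$

Let $F=F_k\circ\cdots\circ F_1$. The tree has height at most $k$, so at most one state produces $o_1,\ldots,o_k$ on the word $a_1\cdots a_k$. All other states are sent by $F$ to $\bot$. By Lemma 2, $(F\mu_0)(Q)\le1/2$, whereas $\mu_k(Q)\ge3/4$. Since applying a map does not increase total variation distance,

$$\frac14\le\mathrm{TV}(F\mu_0,\mu_k)\le\sum_{i=1}^k\sqrt{d_i}\le\Bigl(k\sum_{i=1}^kd_i\Bigr)^{1/2}.$$

Thus $\sum_id_i\ge1/(16k)$, as required.

Applying this argument $T/k$ times, starting from $\mathcal L_0$, gives a pair in $\mathcal L_T$ with $b\ge T/(16k^2)=4\Lambda$. This contradicts Lemma 2. $\square$

**Lemma 4.** *If the procedure succeeds, one can extract, within the same time bound, a word of length at most $T$ on which no outcome sequence is produced by more than $(1-\frac1{8P})|S|$ states of $S$.*

**Proof.** Suppose that it succeeds with $(\mu_t,b)\in\mathcal L_t$ and the test $a$. The sets $Q_{a,o}$ have total $\mu_t$-mass at least $3/4$, and each has mass less than $3/4$. Some union of them therefore has mass in $[1/4,3/4]$: take one set of mass at least $1/4$ if there is one, and otherwise add sets until the mass reaches $1/4$. Let $g_t$ be the indicator of this union. Then $\mathrm{Var}_{\mu_t}(g_t)\ge3/16$.

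We now go back through the lists. Suppose that we have a pair of $\mathcal L_i$, $i\ge1$, with distribution $\mu_i$, and an indicator $g_i$ of a subset of $Q$. The pair was created by Lemma 1, say with parameters $d_i$ and $\rho_i$. Among the components of this mixture, choose one that maximizes the variance of $g_i$. It has the form $F_{a_i,o_i}\mu_{i-1}$ for a pair of $\mathcal L_{i-1}$. Set $g_{i-1}=g_i\circ F_{a_i,o_i}$, which is again an indicator of a subset of $Q$. By Lemma 1(b),

$$\mathrm{Var}_{\mu_{i-1}}(g_{i-1})\ge(1-\rho_i)\mathrm{Var}_{\mu_i}(g_i)-\zeta n.$$

All components of a mixture have the same second entry, so $\sum_id_i=b\le3\Lambda$. Since $1-\rho\ge4^{-\rho}$ on $[0,1/2]$,

$$\prod_i(1-\rho_i)\ge4^{-b/G}\ge\frac1P.$$

As $\mu_0=\mu_S$ and $P\le k\Lambda$, we conclude that

$$\mathrm{Var}_{\mu_S}(g_0)\ge\frac3{16P}-T\zeta n\ge\frac1{8P}.$$

Thus $g_0$ takes each of the values $0$ and $1$ on at least a $1/(8P)$ fraction of $S$. The value $g_0(x)$ is determined by the outcomes of $x$ on the word $a_1\cdots a_ta$, so this word has the required property. $\square$

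We can now prove the upper bound.

**Theorem 1.** *For every fixed $\varepsilon\in(0,1]$, there is a deterministic algorithm that, given a reversible machine that has a decision tree, constructs a decision tree of height $O((\mathrm{OPT}\log n)^{2+\varepsilon})$ in time $(mn^{1/\varepsilon})^{O(1)}$.*

**Proof.** Decreasing $\varepsilon$ slightly, we may assume that it is rational. For a given $k$, start with $S=Q$. Run the procedure and apply the word of Lemma 4. For each possible outcome sequence, continue recursively with the set of states that the machine may now occupy. By reversibility, these states are in one-to-one correspondence with the initial states that are still possible. We create a leaf when only one remains.

Each call splits its set, so there are at most $n-1$ calls. If all of them succeed, Lemma 4 shows that each path consists of at most $8P\ln n$ words. The height is then at most

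$$8PT\ln n=O((k\log n)^{2+\varepsilon}).$$

Try $k=1,2,\ldots$ until all calls succeed. By Lemma 3, this happens for some $k\le\mathrm{OPT}$, and $\mathrm{OPT}\le n^2$ by [12]. $\square$

## 4. Hardness for reversible tests

We reduce from the following NP-complete form of One-in-Three SAT [8]. An instance consists of three-element subsets $C_0,\ldots,C_{r-1}$ of $\{1,\ldots,v\}$. A *solution* is a vector $w\in\{0,1\}^v$ with exactly one entry equal to $1$ in each $C_c$. Equivalently, all the residues

$$e_c(w)=\sum_{j\in C_c}w_j-1\in\mathbb F_3$$

are zero.

Our machine moves a marker around a cycle and reveals its state when the marker reaches the origin. A solution makes the marker move at constant velocity. If there is no solution, then on every word the marker spreads like a random walk, for a random initial state.

Let $s$ be a positive integer, to be chosen later, and set

$$U=4^s,\qquad \ell=3(2s+1)2^s,\qquad L=2\ell+1.$$

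Let $q$ be the least power of $3$ with $q-1\ge rU^2$. Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_3$ be the trace, which is linear and onto. Define the integer-valued function $\chi$ on $\mathbb F_3$ by $\chi(0)=2$ and $\chi(1)=\chi(2)=-1$.

A state consists of a clock in $\mathbb Z_B$ and a tuple

$$(t,\alpha,\beta,z,y)\in\mathbb Z_{U+1}\times\mathbb F_q^*\times\mathbb F_q\times\mathbb F_3\times\mathbb Z_L,$$

where $y$ is the position of the marker. We encode the tuples by distinct nonzero binary strings of length $\kappa=O(s+\log r)$, and take $B=3+2\kappa+v$. The tests are $0$ and $1$, and each advances the clock by one. A *block* is a run of $B$ steps beginning at clock value zero. It has two parts.

In the first $3+2\kappa$ steps, the tuple does not change and the outcomes are

$$1\,1\,0\,\sigma_1\,0\,\sigma_2\,0\cdots\sigma_\kappa\,0.$$

Here $\sigma$ is the code of the tuple if $y=0$ or $t=U$. Otherwise $\sigma$ is the zero string, and we call the block *silent*.

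In the last $v$ steps, the outcome is $0$. If the $j$th of these tests is $w_j$, it adds $w_j\mathrm{Tr}(\beta\sum_{c:\,j\in C_c}\alpha^c)$ to $z$. After this addition, the last step of the block also performs, in order,

$$z\leftarrow z-\mathrm{Tr}\Bigl(\beta\sum_{c=0}^{r-1}\alpha^c\Bigr),\qquad y\leftarrow y+\chi(z),\qquad\beta\leftarrow\beta\alpha^r,\qquad t\leftarrow t+1.$$

All these operations are invertible, and we obtain the following.

**Fact 2.** *Both tests permute the states. A block whose last $v$ tests form the vector $w$ adds $\mathrm{Tr}(\beta\sum_ce_c(w)\alpha^c)$ to $z$, where $\beta$ has its value from the start of the block.*

**Lemma 5.** *The machine has a decision tree. If the instance has a solution, then $\mathrm{OPT}\le(L+2)B$.*

**Proof.** Two consecutive outcomes equal to $1$ occur only at the beginning of a block. Within $2B$ steps we can therefore learn the clock and bring it to zero. From then on, the first block that is not silent reveals the current state. By Fact 2, this determines the initial state. Because of the counter $t$, such a block occurs among the next $U+1$ blocks.

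If $w$ is a solution, use it in every block. Then $z$ has the same value at all block boundaries, and each block adds the same number, $2$ or $-1$, to $y$. Since $L$ is odd, one of the first $L$ blocks begins with $y=0$. $\square$

**Lemma 6.** *If the instance has no solution, then $\mathrm{OPT}>UB$.*

**Proof.** Fix any word of length $UB$. Choose the initial state with clock zero, $t=0$, $y=\ell$, and with $\alpha,\beta,z$ independent and uniform. Let $w^i$ be the vector read in block $i$, and let $z_i$ be the value of $z$ after that block.

By Fact 2, each $z_i$ is uniform and independent of $(\alpha,\beta)$. Hence $\mathbb E\chi(z_i)=0$ and $\mathbb E\chi(z_i)^2=2$. For $i<j$, we have $z_j-z_i=\mathrm{Tr}(\beta f_{ij}(\alpha))$, where

$$f_{ij}(X)=\sum_{u=i+1}^j\ \sum_{c=0}^{r-1}e_c(w^u)X^{(u-1)r+c}.$$No $w^u$ is a solution, so $f_{ij}$ is a nonzero polynomial of degree less than $rU$. Thus $f_{ij}(\alpha)=0$ with probability at most $1/U$. Conditioned on any other value of $\alpha$, the variables $z_i$ and $z_j$ are independent and uniform. It follows that $\mathbb E[\chi(z_i)\chi(z_j)]\le2/U$.

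For an interval $D\subseteq\{1,\ldots,U\}$, let $Y_D=\sum_{i\in D}\chi(z_i)$. Then

$$\mathbb E Y_D^2\le2|D|+2|D|^2/U\le4|D|.$$

Dyadic intervals have $2s+1$ possible lengths, and every prefix of $\{1,\ldots,U\}$ is a disjoint union of at most $2s+1$ of them. By the Cauchy–Schwarz inequality,

$$\mathbb E\max_{i\le U}Y_{\{1,\ldots,i\}}^2\le(2s+1)\sum_{D\text{ dyadic}}\mathbb E Y_D^2\le4(2s+1)^2U=\frac49\ell^2.$$

With probability at least $5/9$, the marker therefore stays at distance less than $\ell$ from its starting point, and all $U$ blocks are silent. In particular, on every word of length $UB$, at least two initial states produce $U$ silent blocks.

Now suppose that a decision tree has height at most $UB$. Follow the outcomes of silent blocks from its root for as long as possible, and extend the tests encountered to a word of length $UB$. Two initial states follow this path and reach the same leaf, a contradiction. $\square$

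**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Consider machines that have a decision tree, two tests and two outcomes, and whose tests permute the states. Given such a machine and an integer $h$, it is NP-hard to distinguish $\mathrm{OPT}\le h$ from $\mathrm{OPT}>h^{2-\varepsilon}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm guarantees height $\mathrm{OPT}^{2-\varepsilon}(\log n)^{O(1)}$ on these machines.*

**Proof.** Let $\gamma=\lceil4/\varepsilon\rceil$, and choose the least $s$ with $2^s\ge(v+r)^\gamma$. The machine can be constructed in polynomial time. For all sufficiently large instances,

$$h:=(L+2)B=O\bigl(s2^s(v+s+\log r)\bigr)\le2^{s(1+2/\gamma)}.$$

Hence $UB\ge4^s\ge h^{2-4/\gamma}\ge h^{2-\varepsilon}$. The first assertion follows from Lemmas 5 and 6.

We also have $n=h^{O(1)}$, so $h^{2-\varepsilon}(\log n)^{O(1)}<h^{2-\varepsilon/2}$ for large $h$. The second assertion follows by using the reduction with $\varepsilon/2$ in place of $\varepsilon$. $\square$

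## 5. Hardness with one irreversible test

We start again from $C_0,\ldots,C_{r-1}$, and let $R\ge v$ be an integer. The machine has a *sink*, *stock states* $(c,i)$ and *work states* $(c,j,z)$, where

$$0\le c<r,\qquad 1\le i\le R,\qquad 0\le j\le R,\qquad z\in\mathbb F_3.$$

A state *announces itself* when it reports its own name and moves to the sink. All other transitions have a common blank outcome. Every test fixes the sink. There are four tests.

- Under **load**, every work state announces itself. The state $(c,1)$ moves to $(c,0,0)$, and $(c,i)$ moves to $(c,i-1)$ for $i>1$.
- Under a **bit** $w\in\{0,1\}$, the stock states are fixed and the states $(c,R,z)$ announce themselves. For $j<R$, the state $(c,j,z)$ moves to $(c,j+1,z+w)$ if $j+1\in C_c$, and to $(c,j+1,z)$ otherwise.
- Under **open**, the stock states and the states $(c,v,1)$ announce themselves. The other work states move to the sink with a blank outcome.

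Only open is irreversible. A decision tree always exists, since $R+1$ loads identify the initial state.

**Lemma 7.** *If the instance has a solution, then $\mathrm{OPT}\le v+2$. Otherwise, $\mathrm{OPT}\ge R$.*

**Proof.** Given a solution, apply load, then the bits of the solution, then open. Every initial state other than the sink causes an announcement. The time and the content of that announcement identify it.

Suppose now that there is no solution and that some decision tree has height less than $R$. Consider the path of the sink, on which all outcomes are blank. No other initial state can enter the sink along this path with only blank outcomes, for it would reach the same leaf.

We claim that open does not occur on this path. Otherwise, consider its first occurrence. If no load precedes it, then some initial state $(c,0,z)$ has produced only blank outcomes and now has third coordinate different from $1$. Open sends it to the sink with a blank outcome, which is impossible.

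If instead $i\ge1$ loads precede it, consider the $r$ initial states $(c,i)$. They became work states at the last load and have since read the same bits. Their outcomes have all been blank. Since there is no solution, they cannot all be of the form $(c,v,1)$. Again, open sends one of them to the sink with a blank outcome. This proves the claim.

The path thus consists of fewer than $R$ loads and bits. The initial state $(0,R)$ remains in stock throughout, and reaches the leaf of the sink, a contradiction. $\square$

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. For machines that have a decision tree and four tests, three of them reversible, it is NP-hard to distinguish $\mathrm{OPT}\le n^\varepsilon$ from $\mathrm{OPT}\ge n^{1-\varepsilon}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm guarantees height $\mathrm{OPT}^{O(1)}n^{1-\varepsilon}$ on these machines.*

**Proof.** Take $R=(v+r)^{\lceil2/\varepsilon\rceil}$. Then $R\le n\le8rR$. Since $v\ge3$,

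$$n^\varepsilon\ge(v+r)^2\ge\max\{v+2,8r\}.$$

Thus $v+2\le n^\varepsilon$ and $R\ge n^{1-\varepsilon}$, and Lemma 7 gives the first assertion. To exclude height $\mathrm{OPT}^{\gamma}n^{1-\varepsilon}$ for a constant $\gamma\ge0$, apply that assertion with $\varepsilon/(\gamma+2)$ in place of $\varepsilon$. $\square$
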